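\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\mathrm{diag}}
\DeclareMathOperator*{\Min}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The iteration complexity of iteratively reweighted least squares\\ for sums of norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iteratively reweighted least squares (IRLS) is alternating minimization applied to a smoothed sum of $m$ norms. With smoothing parameter $\eps$, the known guarantees for IRLS and for its cheaper linearized variant both require order $1/(\eps\delta)$ iterations for accuracy $\delta$. We show that this order is right for the linearized variant and wrong for IRLS. When the optimal value is normalized to one, IRLS needs only $\widetilde O(1/\eps+1/\delta)$ iterations, with no dependence on the data. The term $1/\eps$ is necessary up to logarithms, even for a constant-factor approximation, and already for unconstrained problems with $O(\log(1/\eps))$ norms. It is not necessary when $m=o(\log(1/\eps)/\log\log(1/\eps))$. As a consequence, with the usual choice of $\eps$, the worst-case number of iterations for solving the nonsmooth problem to relative accuracy $\delta$ is $\widetilde\Theta(m/\delta)$, jointly in $m$ and $\delta$.
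\end{abstract}

\section{Introduction}
The iteratively reweighted least squares (IRLS) method is a standard way to solve
\begin{equation}\label{problem}
\Min_{x\in X}\quad \Phi_0(x):=s(x)+\sum_{i=1}^m\|A_ix+b_i\|,
\end{equation}
where $X\subseteq\RR^n$ and $s$ are convex and the norms are Euclidean. For a smoothing parameter $\eps>0$, put
$$w_i(x)=\sqrt{\|A_ix+b_i\|^2+\eps^2},\qquad \Phi_\eps(x)=s(x)+\sum_{i=1}^m w_i(x),$$
so that $\Phi_0\le\Phi_\eps\le\Phi_0+m\eps$. Alternating minimization (AM) of $s(x)+\frac12\sum_i(w_i(x)^2/y_i+y_i)$ over $x$ and $y$ gives the IRLS scheme
\begin{subequations}\label{irls}
\begin{align}
&x^{k+1}\in\arg\min_{x\in X}\Big\{s(x)+\frac12\sum_{i=1}^m\frac{\|A_ix+b_i\|^2}{w_i^k}\Big\},\label{sub}\\
&w_i^{k+1}=w_i(x^{k+1}),\qquad i=1,\dots,m,
\end{align}
\end{subequations}
with $w_i^0=w_i(x^0)$. When $s=0$, one usually takes for $x^0$ a minimizer of $\sum_i\|A_ix+b_i\|^2$ over $X$. We call this the \emph{least-squares start}. Since \eqref{sub} can be expensive, Zhang and Cheng \cite{ZC} linearized it. Their AM-variant-I becomes
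\begin{equation}\label{lin}
x^{k+1}=\mathcal P_X\Big(x^k-\frac1{c_k}\Big(\nabla s(x^k)+\sum_{i=1}^m\frac{A_i^T(A_ix^k+b_i)}{w_i^k}\Big)\Big),
\end{equation}
where $\mathcal P_X$ is the projection onto $X$ and $c_k$ exceeds the Lipschitz constant of the gradient of the objective in \eqref{sub}.

The closest earlier result is due to Beck \cite{Beck}, who bounded the error of \eqref{irls} by a multiple of $1/(\eps k)$; see also \cite{HWRL}. The multiple involves the data and the diameter of a level set. Beck also gave an asymptotic estimate with less dependence on the data. For \eqref{lin}, a sublinear rate was proved in \cite{ZC}, where it is observed that \eqref{lin} is a forward--backward method. Its standard bound is again of order $1/(\eps k)$. Accuracy $\delta$ in \eqref{problem} calls for $\eps$ proportional to $\delta/m$, so both bounds lead to order $\delta^{-2}$ iterations. They do not show what is gained by solving \eqref{sub} exactly.

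Faster rates are known under more assumptions or for other algorithms. With a null space property and adaptive smoothing, IRLS converges linearly, locally \cite{DDFG} and globally \cite{KMS,PKV}; see \cite{KMaS} for the nuclear norm. Straszak and Vishnoi \cite{SV} analyzed a damped method whose step size depends on the conditioning, and showed that unsmoothed IRLS can fail to converge to a minimizer. Different reweighting rules need only $\widetilde O(m^{1/3})$ least-squares solves for fixed accuracy \cite{CMMP,EV}.

In this paper we determine the complexity of the unmodified scheme \eqref{irls}. Let $\Phi_\eps^*$ and $\Phi_0^*$ be the optimal values, and let
$$\Lambda=\Phi_\eps^*/\eps .$$
We prove that relative accuracy $\delta$ is reached in $\widetilde O(\Lambda+1/\delta)$ iterations, where $\widetilde O$ hides logarithms. We then show that $\Lambda/\mathrm{polylog}\,\Lambda$ iterations may pass before IRLS is within any constant factor of the optimum. This happens with only $O(\log\Lambda)$ norms, so the number of iterations can be exponential in the number of terms. A second upper bound shows that this number of terms is minimal up to a factor $\log\log\Lambda$. For the nonsmooth problem, IRLS has complexity $\widetilde\Theta(m/\delta)$, while \eqref{lin} needs $\Omega(m/\delta^2)$ iterations.

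Section 2 collects basic properties and expresses a run of IRLS as a matrix identity. Section 3 states the theorems and outlines their proofs. Section 4 applies them to the nonsmooth problem and to the linearized scheme. Section 5 lists what remains open, and Section 6 contains the proofs.

\section{Mathematical Preliminaries}

\subsection{Basic properties}
For a run of \eqref{irls} and $k\ge1$, define
$$g_i^k=\frac{w_i^k}{w_i^{k-1}}-1,\qquad D_k=\sum_{i=1}^m w_i^{k-1}(g_i^k)^2 .$$

\begin{lemma}\label{basic}
For every $k\ge1$ and $z\in X$,
\begin{equation}\label{compare}
\Phi_\eps(x^k)-\Phi_\eps(z)\le\sum_{i=1}^m g_i^k\,\big(w_i(z)-w_i^k\big).
\end{equation}
In particular, $\Phi_\eps(x^{k-1})-\Phi_\eps(x^k)\ge D_k$.
\end{lemma}
\begin{proof}
The point $x^k$ minimizes $s+\frac12\sum_i w_i(\cdot)^2/w_i^{k-1}$ over $X$. Compare it with $x^k+\theta(z-x^k)$, use the convexity of $s$ and of the positive functions $w_i$, divide by $\theta$, and let $\theta\downarrow0$. This gives
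$$0\le s(z)-s(x^k)+\sum_i(1+g_i^k)\big(w_i(z)-w_i^k\big),$$
which is \eqref{compare}. The last claim is the case $z=x^{k-1}$.
\end{proof}

We call a matrix $K$ \emph{$\kappa$-bounded} if $K_{kj}=\langle a_k,c_j\rangle$ for vectors of norm at most $\sqrt\kappa$. This is the usual factorization norm. Such a matrix has entries at most $\kappa$ in absolute value. Concatenating the vectors shows that bounds add when matrices are added. We shall also use the following immediate fact.
\begin{quote}
(F) Let $K=\sum_t p_tq_t^T$, with $\|p_t\|_\infty\le P$ and $\|q_t\|_\infty\le Q$. If at each index at most $M$ of the $p_t$ and at most $M$ of the $q_t$ are nonzero, then $K$ is $MPQ$-bounded.
\end{quote}

\subsection{A matrix expression for IRLS runs}
As in performance estimation \cite{THG}, we shall prescribe the iterates first and find the problem afterwards. Take $\eps=1$, $N=2^L$ and $T=\{0,\dots,N-1\}$, and write $\omega(v)=\sqrt{1+\|v\|^2}$. A \emph{track} is a sequence $r=(r_k)_{k\in T}$ in a Euclidean space, with the convention $r_{-1}=0$. It represents the successive residuals of one term of \eqref{problem}. Define
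$$u(r)_k=\frac{r_k}{\omega(r_{k-1})},\qquad G(r)_{kj}=\langle u(r)_k,r_j\rangle\qquad(k,j\in T).$$
For a scalar track, $G(r)=u(r)r^T$. If a scalar track has no two consecutive nonzero entries, then $u(r)=r$. We write $K\equiv K'$ if every row of $K-K'$ is constant.

\begin{lemma}\label{realize}
Let $r^1,\dots,r^m$ be tracks and $z^1,\dots,z^m$ vectors such that
\begin{equation}\label{conditions}
\sum_{i=1}^mG(r^i)\equiv0,\qquad \sum_{i=1}^m\langle u(r^i)_k,z^i\rangle=0\quad(k\in T).
\end{equation}
Then there is an instance of \eqref{problem} with $s=0$ and $\Phi_0^*\le\sum_i\|r_0^i+z^i\|$ on which IRLS, with $\eps=1$ and the least-squares start, satisfies $\Phi_0(x^k)=\sum_i\|r_k^i\|$ for all $k\in T$. One may require either that $X=\RR^n$, or that $X$ is a polytope in $\RR^m$ and $\Phi_0(x)=\|x\|_1$.
\end{lemma}
\begin{proof}
Put $R_k=(r_k^i)_i$ and $R_*=(r_0^i+z^i)_i$. Parametrize the affine hull of these $N+1$ points injectively as $(A_ix+b_i)_i$, $x\in\RR^n$. The strictly convex function $R\mapsto\frac12\sum_i\|R^i\|^2/\omega(r^i_{k-1})$ has gradient $(u(r^i)_k)_i$ at $R_k$. By \eqref{conditions}, this gradient is orthogonal to the affine hull. So $R_k$ is the unique minimizer on the hull, and induction on $k$ proves the first version. For $k=0$ all weights are equal, which is the least-squares start.

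For the second version, replace each of the $N+1$ points $R$ by $(\|R^i\|)_i\in\RR^m$, and let $X$ be their convex hull. For each of these points, the Cauchy--Schwarz inequality gives
$$\sum_i\frac{\|r_k^i\|\,(\|R^i\|-\|r_k^i\|)}{\omega(r^i_{k-1})}\ge\sum_i\langle u(r^i)_k,R^i-r_k^i\rangle=0 .$$
This is the optimality condition of $(\|r_k^i\|)_i$ for the $k$-th subproblem.
\end{proof}

Scalar tracks whose supports are pairwise at distance at least $2$ can be \emph{merged}, by using them as the coordinates of a single vector track. When one coordinate is nonzero at time $k$, the others vanish at time $k-1$. Hence the matrix $G$ of the merged track is the sum of their matrices.

\section{Main results}

\subsection{Assumptions and convergence results}
Neither smoothness of $s$ nor bounded level sets are needed. The sign condition below only gives a meaning to relative accuracy.

\begin{assumption}\label{ass}
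The set $X$ is nonempty and convex, and $s$ is convex and nonnegative on $X$. The function $\Phi_\eps$ attains its minimum on $X$, and the subproblems \eqref{sub} have solutions.
\end{assumption}

Note that $\Lambda\ge m$. For $x^0\in X$, let $q=\Phi_\eps(x^0)/\Phi_\eps^*$. If $s=0$, the least-squares start has $q\le\sqrt m$, because it minimizes $\sum_iw_i(x)^2$. All implied constants in this paper are absolute.

\begin{theorem}[The upper bound]\label{upper}
Suppose that Assumption \ref{ass} holds, and let $0<\delta\le1$. Then IRLS satisfies $\Phi_\eps(x^k)\le(1+\delta)\Phi_\eps^*$ after
$$O\Big(\log q+\Lambda\log\frac2\delta+\frac{\log(2\Lambda)}{\delta}\Big)$$
iterations.
\end{theorem}

\begin{theorem}[The lower bound]\label{lower}
There is an absolute constant $\lambda_0$ with the following property. For all $\eps>0$, $\lambda\ge\lambda_0$ and $m\ge40\log_2\lambda$, there is an instance of \eqref{problem} with $m$ terms, $s=0$ and $\Phi_0^*=\lambda\eps$, on which IRLS with the least-squares start satisfies
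$$\Phi_0(x^k)\ge(\log_2\lambda)^{1/5}\,\Phi_0^*\qquad\text{for all }0\le k\le\frac{\lambda}{(\log_2\lambda)^{56}} .$$
The instance can be taken to be either
\begin{description}
\item[(i)] unconstrained, so that each iteration solves a linear system; or
\item[(ii)] the minimization of $\|x\|_1$ over a polytope in $\RR^m$.
\end{description}
\end{theorem}

If $m\le\lambda$, these instances have $\lambda\le\Lambda\le2\lambda$ and $\Phi_\eps^*\le2\Phi_0^*$. So Theorem \ref{upper} is tight up to logarithms whenever $1/\Lambda\le\delta\le1$. The smallest allowed $m$ gives $2^{\Omega(m)}$ iterations, and in case (ii) $m$ is the dimension. With substantially fewer terms, IRLS is polynomially faster.

\begin{theorem}[Problems with few terms]\label{few}
Suppose that Assumption \ref{ass} holds. Then IRLS satisfies $\Phi_\eps(x^k)\le2\Phi_\eps^*$ after
$$O\Big(\log q+(2\log_2\Lambda+3)^{m+2}\sqrt\Lambda\Big)$$
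iterations. The second term is $\Lambda^{1/2+o(1)}$ when $m=o(\log\Lambda/\log\log\Lambda)$.
\end{theorem}

\subsection{Proof sketch}
The upper bounds use the relative entropy between the optimal and the current weights. This potential was used for the damped method in \cite{SV}, where a small step size controls its second-order term. Here no damping is available, and we pay for that term with $\Lambda$ times the decrease of the objective.

The lower bound comes from a weight that alternates between its minimum and a large value. Such a term exerts a large force at every other step and contributes little to the objective. Two such terms can hide a good solution for as long as the objective keeps decreasing. To make the decrease last, later progress must be hidden in the same way, at every time scale. A fixed number of terms can be reused at each scale, which is why $O(\log\lambda)$ terms suffice.

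To satisfy \eqref{conditions} exactly, we proceed in two stages.
\begin{description}
\item[(a)] Start from tracks that decrease linearly in time. Add oscillating tracks until the sum of the matrices $G$ is, modulo constant rows, a large negative diagonal matrix plus a small error.
\item[(b)] Cancel the diagonal matrix and the error with $2L+1$ more tracks.
\end{description}
Stage (a) uses the \emph{hats}
$$h_{\nu,p}(j)=\max\{\nu-|j-p|,0\},\qquad \nu\in\{1,2,4,\dots,N/2\},\quad p\in\nu\ZZ,\quad 0\le p\le N,$$
and the following Whitney-type decomposition.

\begin{lemma}\label{hats}
Let $k\in T$, and let $f$ be the function $j\mapsto j$ or a hat $h_{\nu_0,p_0}$ with $|p_0-k|<3\nu_0$. On $T$, the function $j\mapsto(f(j)-f(k-1))\one_{|j-k|\ge3}$ is a linear combination of hats $h_{\nu,p}$ with $3\nu\le|p-k|<8\nu$. The coefficients are at most $22$ in absolute value.
\end{lemma}

Stage (b) is the next lemma. Its threshold is only polylogarithmic in $N$, although the operator norm of $K$ may be of order $\kappa N$.

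\begin{lemma}\label{absorb}
There is an absolute constant $C$ with the following property. Let $K\in\RR^{T\times T}$ be $\kappa$-bounded, $\kappa\ge1$, and let its row $0$ and column $0$ vanish. If $d_0\ge C\kappa^2L^7$ and $d_k\ge C\kappa L^6$ for $k\ge1$, then $\diag(d)-K$ is the sum of the matrices $G$ of $2L+1$ tracks.
\end{lemma}

\section{Applications}
We first compare IRLS with its linearization on a small example.

\begin{proposition}\label{example}
Let $0<\eps\le\delta\le1/16$ and $\sigma=8\delta$. Consider
$$\Phi_0(x)=|(1+\sigma)x_1|+|1-x_1|+|x_2|\quad\text{on }\RR^2,$$
for which $\Phi_0^*=1$. From the least-squares start, $\Phi_0(x^k)\ge1+2\delta$ holds for all $k\le1/(320\delta)$ under IRLS, and for all $k\le1/(320\eps\delta)$ under the linearized scheme \eqref{lin}.
\end{proposition}
\begin{proof}
The start has $x_1=1/(1+(1+\sigma)^2)\in[4/13,1/2]$ and $x_2=0$. Both methods keep $x_2=0$. For $r>0$ we have $1-\eps^2/(2r^2)\le r/\sqrt{r^2+\eps^2}\le1$. So for $x_1\in[1/4,1/2]$,
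$$0\le\sigma-12\eps^2\le\partial_1\Phi_\eps(x)\le\sigma+2\eps^2\le2\sigma .$$
Each method subtracts $\partial_1\Phi_\eps(x^k)/c$ from $x_1$. For IRLS, $c=(1+\sigma)^2/w_1^k+1/w_2^k\ge1$. For \eqref{lin}, $c=c_k\ge1/w_3^k=1/\eps$. Since $4/13-1/4>1/20$, we have $x_1\ge1/4$ for the stated numbers of steps. There $\Phi_0=1+\sigma x_1\ge1+2\delta$.
\end{proof}

Thus the order $1/(\eps\delta)$ cannot be improved for \eqref{lin}. For IRLS, Theorem \ref{upper} replaces the product by a sum. We now turn to the nonsmooth problem, with $\eps$ chosen so that the bound $m\eps$ on the smoothing error is half of the tolerance.

\begin{corollary}[The complexity of the nonsmooth problem]\label{cor}
Let $m\ge3$ and $0<\delta\le1/16$. Consider instances with $m$ terms, $s=0$, $X=\RR^n$ and $\Phi_0^*>0$. Run IRLS from the least-squares start with $\eps=\delta\Phi_0^*/(2m)$. The worst-case number of iterations needed to reach $\Phi_0(x^k)\le(1+\delta)\Phi_0^*$ is
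$$O\Big(\frac m\delta\log\frac1\delta\Big)\qquad\text{and}\qquad\Omega\Big(\frac{m/\delta}{\log^{56}(m/\delta)}\Big).$$
The linearized scheme \eqref{lin} needs $\Omega(m/\delta^2)$ iterations.
\end{corollary}
\begin{proof}
We have $\Phi_\eps^*\le(1+\delta/2)\Phi_0^*$, $\Lambda\le3m/\delta$ and $q\le\sqrt m$. Theorem \ref{upper} with accuracy $\delta/3$ gives the upper bound. Put $\lambda=2m/\delta$. If $\lambda\ge\lambda_0$ and $m\ge40\log_2\lambda$, the lower bound is Theorem \ref{lower}(i). Otherwise $m=O(\log\lambda)$. We then pad the example of Proposition \ref{example} with zero terms, and IRLS needs more than $1/(320\delta)=\lambda/(640m)$ iterations. The same padded example gives the claim on \eqref{lin} for every $m$.
\end{proof}

Solving the subproblem \eqref{sub} exactly therefore saves a factor of at least $1/\delta$ in the worst-case iteration count, up to a logarithm. The upper bound in Corollary \ref{cor} also holds, by the same proof, with any $s$ and $X$ allowed by Assumption \ref{ass}, at the additional cost $O(\log q)$.

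\section{Discussion}
The results settle the worst case of IRLS with fixed smoothing up to logarithms, provided that there are at least logarithmically many terms. The lower bound is asymptotic: we have not optimized the exponent $56$, and $\lambda_0$ is very large. Its instances have few terms, but they use residuals of large dimension in case (i) and a polytope defined by many points in case (ii). We do not know whether unconstrained problems with scalar residuals can require a number of iterations exponential in $m$. We also do not claim that the exponent $1/2$ in Theorem \ref{few} is optimal, and we do not treat varying $\eps$.

\section{Proof details}

\subsection{Proof of Theorem \ref{upper}}
Divide $s$, $A_i$, $b_i$ and $\eps$ by $\Phi_\eps^*$. The iterates do not change, and now $\Phi_\eps^*=1$ and $\eps=1/\Lambda$. Let $x^*$ minimize $\Phi_\eps$, and put $v_i=w_i(x^*)$ and $e_k=\Phi_\eps(x^k)-1$. Then
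$$\sum_iv_i\le1,\qquad \frac{v_i}{w_i^k}\le\Lambda,\qquad\sum_iw_i^k\le1+e_k,\qquad D_k\le e_{k-1}-e_k .$$
We write $g_i$ for $g_i^k$.

\textbf{Step 1: large errors.} By \eqref{compare}, $e_k\le\sum_{g_i>0}g_iv_i+\sum_{g_i<0}|g_i|w_i^k$. When $g_i<0$ we have $w_i^k\le w_i^{k-1}$. So the Cauchy--Schwarz inequality gives
$$e_k^2\le D_k\Big(\sum_{g_i>0}\frac{v_i^2}{w_i^{k-1}}+\sum_{g_i<0}\frac{(w_i^k)^2}{w_i^{k-1}}\Big)\le D_k(\Lambda+1+e_k).$$
A step that ends with $e_k>t$ thus decreases the error by at least $t^2/(\Lambda+1+t)$. Hence the error falls from at most $2t$ to at most $t$ within
\begin{equation}\label{halve}
2+2\Lambda/t
\end{equation}
steps. Summing over $t=1,2,4,\dots$ shows that $e_k\le1$ after $O(\log q+\Lambda)$ steps.

\textbf{Step 2: the entropy inequality.} Define
\begin{equation}\label{Pbound}
P_k=\sum_i\Big(v_i\log\frac{v_i}{w_i^k}-v_i+w_i^k\Big),\qquad\text{so that}\quad0\le P_k\le\log\Lambda+1+e_k .
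\end{equation}
We have $P_{k-1}-P_k=\sum_i\big(v_i\log(1+g_i)-g_iw_i^{k-1}\big)$. Using $w_i^k=(1+g_i)w_i^{k-1}$, we obtain
$$\sum_ig_i(v_i-w_i^k)=P_{k-1}-P_k+\sum_iv_i\big(g_i-\log(1+g_i)\big)-D_k .$$
For $g>-1$ we have $\log(1+g)\ge g/(1+g)$. Therefore
$$v_i\big(g_i-\log(1+g_i)\big)\le\frac{v_ig_i^2}{1+g_i}=\frac{v_i}{w_i^k}\,w_i^{k-1}g_i^2\le\Lambda w_i^{k-1}g_i^2 .$$
Together with \eqref{compare}, this yields
\begin{equation}\label{entropy}
e_k\le P_{k-1}-P_k+\Lambda D_k .
\end{equation}

\textbf{Step 3: small errors.} Suppose that $e_j\le2t\le1$ and $e_{j+l}>t$. Sum \eqref{entropy} over $k=j+1,\dots,j+l$ to get $lt\le P_j+\Lambda e_j\le\log\Lambda+2+2\Lambda t$. So the error falls from at most $2t$ to at most $t$ within $1+2\Lambda+(\log\Lambda+2)/t$ steps. Summing over $t=\frac12,\frac14,\dots$ until $t\le\delta$ proves the theorem.\qed

\subsection{Proof of Lemma \ref{hats}}
Subtract a constant so that $f(k-1)=0$, and regard $f$ as a function on $\ZZ$. It is $1$-Lipschitz. For every power of two $\nu$, it is affine on each cell $[p,p+\nu]$, $p\in\nu\ZZ$, at distance at least $2\nu$ from $k$. For a hat this is clear if $\nu\le\nu_0$. If $\nu\ge2\nu_0$, it holds because the hat is supported within distance $4\nu_0\le2\nu$ of $k$.

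Let $f_\nu$ be affine on all cells of $\nu\ZZ$. Its value at a node $p$ is $f(p)$ if $|p-k|\ge3\nu$, and $0$ otherwise. Then
$$f_\nu(j)=0\ \text{ if }|j-k|\le2\nu,\qquad f_\nu(j)=f(j)\ \text{ if }|j-k|\ge4\nu,\qquad|f_\nu(j)|\le|j-k|+2\nu .$$
The difference $f_\nu-f_{2\nu}$ is affine on the cells of $\nu\ZZ$. Its value at a node $p$ vanishes unless $3\nu\le|p-k|<8\nu$, and is then at most $22\nu$ in absolute value. On $T$ it is therefore a combination of the stated kind. Finally, $f_1(j)=f(j)\one_{|j-k|\ge3}$ and $f_N=0$ on $T$. Sum the differences over $\nu=1,2,\dots,N/2$.\qed

\subsection{Proof of Lemma \ref{absorb}}
Put $\eta=1/(12L)$ and $W=4\kappa/\eta$. We build one track for each pair $(\ell,\sigma)\in\{0,\dots,L-1\}\times\{0,1\}$. For a given pair, call an integer $k$ \emph{light} if its $\ell$-th binary digit is $\sigma$, and \emph{heavy} otherwise. Prescribe the weights of this track in advance:
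$$\omega_k=W\ \text{ if $k+1$ is light},\qquad\omega_k=W/\eta^2\ \text{ if $k+1$ is heavy}\qquad(k\in T).$$

\textbf{Step 1: halve the matrix.} Write $-K_{kj}=\kappa\langle a_k,c_j\rangle$ with vectors of norm at most one and $a_0=c_0=0$. Let $E_0,E_1,\dots$ be orthonormal vectors. For the pair $(\ell,\sigma)$ set
$$v_k=\begin{cases}\sqrt{W\kappa\eta}\;a_k\otimes E_{\lfloor k/2^{\ell+1}\rfloor}&\text{if $k$ is light},\\[2pt]
\sqrt{W\kappa/\eta}\;c_k\otimes E_{\lfloor k/2^{\ell+1}\rfloor}&\text{if $k$ is heavy}.\end{cases}$$
Consider the matrix with entries $\langle v_k,v_j\rangle/\omega_{k-1}$ for $k\ge1$, and with row $0$ equal to zero. Its light--heavy block equals $-K_{kj}$ if the highest digit in which $k$ and $j$ differ is the $\ell$-th, and equals $0$ otherwise. Its light--light and heavy--heavy blocks are $\eta\kappa$-bounded. Its heavy--light block is $\eta^2\kappa$-bounded.

Each off-diagonal entry of $K$ is cancelled by exactly one pair $(\ell,\sigma)$. So, off the diagonal, the sum of $K$ and these $2L$ matrices equals a matrix $K'$ that is $6L\eta\kappa=\kappa/2$-bounded. Row $0$ and column $0$ of $K'$ vanish.

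\textbf{Step 2: iterate.} Repeat Step 1 with $(K',\kappa/2)$ in place of $(K,\kappa)$, and so on, keeping $W$ and $\eta$ fixed. For each pair $(\ell,\sigma)$, concatenate the vectors $v_k$ from all rounds. The squared norm of the result is at most
$$2W\kappa/\eta=W^2/2\le\omega_k^2-1 .$$
These $N$ vectors span a finite-dimensional space. Add to the $k$-th one a component orthogonal to everything else, so that the resulting vector $r_k$ has $\omega(r_k)=\omega_k$. This changes no inner product between different times. Thus $K+\sum G(r)$, summed over the $2L$ tracks, is a diagonal matrix.

\textbf{Step 3: match the diagonal.} The $k$-th diagonal entry is at most $\kappa+2LW/\eta^4=O(\kappa L^6)$ for $k\ge1$. For $k=0$ it is at most $2L(W/\eta^2)^2=O(\kappa^2L^7)$. If $C$ is large, it falls short of $d_k$ by some $t_k\ge0$. The last track consists of mutually orthogonal vectors with $\|r_k\|^2=t_k\,\omega(r_{k-1})$, chosen successively. Its matrix is $\diag(t)$.\qed

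\subsection{Proof of Theorem \ref{lower}}
By scaling we may take $\eps=1$. Let $N=2^L$ be large, and put
$$a=L^{24},\qquad\beta=L^{32},\qquad\gamma=a\beta=L^{56},\qquad\Omega=\gamma NL^{-1/4}.$$
Note that $a^2=\beta^{3/2}=L^{48}$ and $\sqrt\beta\le a$. We call a matrix \emph{negligible} if it is $O(L^{49})$-bounded after its row $0$ is replaced by zero. All tracks in Steps 1--5 are scalar. We write $\one_j$ for the indicator of time $j$, which is zero if $j\notin T$.

\textbf{Step 1: the reference rows.} Define the following sequences on $T$, with one sequence $y_h$ for each hat $h=h_{\nu,p}$:
$$\rho_j=\frac\gamma L(2N-j),\qquad y_h=\beta h+\sqrt\beta\,\one_{p-\nu},\qquad
\bar\alpha_j=\Omega+\frac1\Omega\Big(\frac{2\gamma^2N}{L}\,j+2\beta^2\sum_\nu\nu\min\{j,\nu\}\Big).$$
Our first tracks are $L$ copies of $\rho$. The sequences $y_h$ and $\bar\alpha$ will be modified before they are used as tracks.

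Since $\min\{j,\nu\}=\nu-h_{\nu,0}(j)$ and $\sum_\nu\nu\le N$, the sequence $\bar\alpha$ is a constant plus a combination of $j$ and the hats $h_{\nu,0}$. The absolute values of the coefficients sum to $O(\gamma L^{-3/4})$. In particular, $\Omega\le\bar\alpha_j\le\Omega(1+O(L^{-1/2}))$. For $k\ge1$,
$$\tfrac12\le u(\rho)_k\le1,\qquad0\le u(\bar\alpha)_k\le2,\qquad0\le u(y_h)_k\le2\sqrt\beta,$$
and $u(y_h)_k=0$ unless $|p-k|\le\nu$. The bound on $u(y_h)$ holds because $y_h$ has increments at most $\beta$, is at least $\sqrt\beta$ on its support, and equals $\sqrt\beta$ where it leaves zero.

For $k\ge1$, define the function on $T$
$$f_k=L\,u(\rho)_k\,\rho+2\beta\sum_hu(y_h)_k\,h+u(\bar\alpha)_k\,\bar\alpha .$$
Up to a constant, $f_k(j)$ is $-\gamma u(\rho)_k\,j$ plus a remainder. The remainder is a combination of $j$, of hats with $|p-k|\le\nu$, and of hats with $p=0$. The absolute values of its coefficients sum to $O(L\beta^{3/2}+\gamma L^{-3/4})=o(\gamma)$. Hence $f_k$ is $2\gamma$-Lipschitz, and
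\begin{equation}\label{dk}
d_k:=f_k(k-1)-f_k(k)\ge\gamma/4 .
\end{equation}
The next two steps add terms that make $f_k$ equal to $f_k(k-1)$ at every $j\ne k$.

\textbf{Step 2: entries far from the diagonal.} Apply Lemma \ref{hats} to each nonconstant function in the expansion of $f_k$, except the hats $h_{\nu,0}$ with $k\ge3\nu$. These hats already vanish within distance $2$ of $k$. We obtain
\begin{equation}\label{far}
\big(f_k(k-1)-f_k(j)\big)\one_{|j-k|\ge3}=\beta\sum_h\xi_h(k)\,h(j)\qquad(j\in T),
\end{equation}
with $\xi_h(k)=O(\gamma/\beta)=O(a)$. Moreover, $\xi_h(k)\ne0$ implies $|p-k|\ge3\nu$, and it implies $|p-k|<8\nu$ unless $p=0$. Put $\xi_h(0)=0$.

Split $\xi_h=\xi_h^0+\xi_h^1$ into its restrictions to even and odd times. For each hat, add the two tracks $y_h+\xi_h^\pi$, $\pi\in\{0,1\}$. The supports of $y_h$ and $\xi_h^\pi$ are at distance at least $2$, and $\xi_h^\pi$ has no two consecutive nonzero entries. Thus $u(y_h+\xi_h^\pi)=u(y_h)+\xi_h^\pi$, and
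$$G(y_h+\xi_h^\pi)=\beta\big(u(y_h)+\xi_h^\pi\big)h^T+\big(u(y_h)+\xi_h^\pi\big)\big(\sqrt\beta\,\one_{p-\nu}+\xi_h^\pi\big)^T .$$
Summed over $h$ and $\pi$, the first terms contribute to row $k\ge1$ the middle term of $f_k$ and the right side of \eqref{far}. The sum of the second terms is negligible by (F), with $M=O(L)$ and $P,Q=O(a)$.

\textbf{Step 3: entries near the diagonal.} For $k\ge1$ and $j\in\{k-2,k+1,k+2\}\cap T$, let $c=f_k(k-1)-f_k(j)=O(\gamma)$. Add the track
$$r=a\one_k+\frac ca\one_j+\sqrt\beta\,\one_{j-1},$$
omitting the last term if $j=k+1$. It vanishes at time $k-1$, so $u(r)_k=a$ and $G(r)_{kj}=c$. The other entries of row $k$ are at most $a^2$.

All values of $r$ are $O(\beta)$. Also $|u(r)_{j-1}|\le\sqrt\beta$ if $j-1\in T\setminus\{k\}$, and $|u(r)_j|=O(\sqrt\beta)$ if $j\ge1$. So outside row $0$, every entry of $G(r)$ other than $(k,j)$ is $O(L^{48})$. The sum of these entries over all such tracks is a band matrix of bounded width with entries $O(L^{48})$. It is negligible by (F).

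\textbf{Step 4: row $0$.} Let $S$ be the sum of the matrices of all tracks added so far. Then $S_{0j}=\sum_rr_0r_j$. Put $d_0=N$, and add the track
$$\alpha_j=\Omega+\frac{S_{00}-S_{0j}+d_0\one_{j\ge1}}{\Omega}.$$
Since $\alpha_0=\Omega$, row $0$ of $S+G(\alpha)$ is a constant minus $d_0\one_0$.

We compare $\alpha$ with $\bar\alpha$. The tracks that are nonzero at time $0$ are the following:
\begin{itemize}
\item the copies of $\rho$;
\item the tracks of Step 2 with $p=0$, whose value there is $\beta\nu$;
\item the tracks of Step 2 with $p=\nu$, whose value there is $\sqrt\beta$;
\item $O(1)$ tracks of Step 3.
\end{itemize}
The copies of $\rho$ and the parts $\beta h_{\nu,0}$ contribute exactly $\Omega(\bar\alpha_j-\Omega)$ to $S_{00}-S_{0j}$. Everything else contributes $O(\beta aN+\beta^{3/2}N+\beta^2)=O(\gamma N)$. Hence $\|\alpha-\bar\alpha\|_\infty=O(L^{1/4})$, and $u(\alpha)_k-u(\bar\alpha)_k=O(L^{1/4}/\Omega)$ for $k\ge1$. It follows that
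$$G(\alpha)-G(\bar\alpha)=u(\alpha)(\alpha-\bar\alpha)^T+\big(u(\alpha)-u(\bar\alpha)\big)\bar\alpha^T$$
is negligible. So, up to a negligible matrix, $G(\alpha)$ supplies the last term of $f_k$.

\textbf{Step 5: a good feasible point.} Put $\vartheta=L\rho_0^2/\Omega=4\Omega L^{-1/2}$ and
$$\chi_k=\frac{L\rho_0\,u(\rho)_k-\vartheta\,u(\alpha)_k}{\Omega}.$$
Then $\chi_0=0$ and $\chi_k=O(L^{1/4})$. Add the restrictions $\chi^0$ and $\chi^1$ of $\chi$ to even and odd times as two tracks. They satisfy $u(\chi^\pi)=\chi^\pi$, so their matrices are negligible and vanish in row $0$.

Set $z^i=-\rho_0$ for each copy of $\rho$, $z^i=\vartheta$ for $\alpha$, and $z^i=\Omega$ for $\chi^0$ and $\chi^1$. Set $z^i=0$ for all other tracks, including those still to be added. By the definition of $\chi$, the second condition in \eqref{conditions} holds.

\textbf{Step 6: exact cancellation.} By Steps 1--3, row $k\ge1$ of the sum of all matrices so far equals $f_k(k-1)$ at $j\ne k$ and $f_k(k)$ at $j=k$, up to a negligible matrix. Together with Step 4, this gives
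$$\sum G(r)\equiv-\diag(d)+K,$$
where $K$ is $O(L^{49})$-bounded and has row $0$ equal to zero. Subtract from each row of $K$ its entry in column $0$. This preserves the relation, makes column $0$ vanish, and at most doubles the bound.

With $\kappa=O(L^{49})$ we have $\kappa L^6=O(\gamma/L)$ and $\kappa^2L^7=o(N)$. By \eqref{dk} and $d_0=N$, Lemma \ref{absorb} applies for large $N$. Adding its $2L+1$ tracks gives the first condition in \eqref{conditions}. The squared norms of these tracks at time $0$ sum to $d_0-K_{00}=N$.

\textbf{Step 7: count the terms and compare the values.} A track of Step 2 with $p\ne0$ is supported in $\{j:|j-p|<8\nu\}$. Merge those with the same $\nu$, the same $\pi$, and the same $p/\nu$ modulo $16$. Keep the $2L$ tracks with $p=0$ separate. A track of Step 3 is supported in $[k-3,k+2]$. Merge those with the same $j-k$ and the same $k$ modulo $7$. Merging preserves \eqref{conditions}, since $z^i=0$ for these tracks. The number of tracks is now at most
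$$L+34L+21+1+2+(2L+1)=37L+25 .$$

Apply Lemma \ref{realize}, in either version. The copies of $\rho$ alone give $\Phi_0(x^k)\ge\gamma N=L^{1/4}\Omega$ for all $k\in T$. They vanish at the point $(r_0^i+z^i)_i$, so for large $N$,
$$\Phi_0^*\le(\Omega+\vartheta)+2\Omega+O(\beta N)+\sqrt{(2L+1)N}\le5\Omega .$$

Given a large $\lambda$, choose the largest $N=2^L$ with $5\Omega\le\lambda$. Then $\lambda\le15\Omega$, $L\le\log_2\lambda$, and $L/\log_2\lambda\to1$ as $\lambda\to\infty$. Add one constant term that raises the optimal value to exactly $\lambda$. Then add zero terms until there are $m$ terms, which is possible since $37L+26\le40\log_2\lambda$. In case (ii) these terms are additional fixed coordinates. They do not affect the iteration. For all $k\le N-1$ we get
$$\frac{\Phi_0(x^k)}{\Phi_0^*}\ge\frac{L^{1/4}}{15}\ge(\log_2\lambda)^{1/5}.$$
Finally, $N-1\ge\lambda L^{1/4}/(30L^{56})\ge\lambda/(\log_2\lambda)^{56}$ once $\lambda$ is large.\qed

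\subsection{Proof of Theorem \ref{few}}
We use the normalization and notation of the proof of Theorem \ref{upper}. By \eqref{halve}, $e_k\le\Lambda$ after $O(1+\log q)$ steps. Put $H=2\log_2\Lambda+3$. For each power of two $t\in[1,\Lambda]$, consider the \emph{phase} of consecutive steps $k$ with $e_{k-1}\le2t$ and $e_k>t$. There are at most $H$ phases, so it suffices to show that each has $O(H^{m+1}\sqrt\Lambda)$ steps.

During a phase, $D_k\le t$, $\sum_iw_i^{k-1}\le3t$, and all weights lie in $[1/\Lambda,3\Lambda]$. Cover this interval by at most $H$ intervals of the form $[c,2c]$. Their products give at most $H^m$ boxes. Call a step \emph{large} if $D_k\ge t/(2\Lambda)$, and \emph{small} otherwise.

\textbf{Step 1: count the large steps.} Fix a box and $\theta\le t$. Suppose that $l$ steps of the phase have their weight vector in this box and have $D_k\in[\theta,2\theta)$. Let $k$ be the first of them and $j$ the last. Then $|w_i^j-w_i^k|\le w_i^k$ for all $i$. By Lemma \ref{basic} with $z=x^j$ and the Cauchy--Schwarz inequality,
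$$(l-1)\theta\le e_k-e_j\le\sum_i|g_i^k|w_i^k\le\sum_i|g_i^k|w_i^{k-1}+D_k\le\sqrt{6t\theta}+2\theta .$$
So $l\le6\sqrt{t/\theta}$. Summing over the boxes and over $\theta=2^it/(2\Lambda)$, $i\ge0$, shows that there are $O(H^m\sqrt\Lambda)$ large steps.

\textbf{Step 2: count the small steps.} By \eqref{entropy}, a small step decreases $P_k$ by at least $t/2$. By \eqref{Pbound}, $0\le P_k\le\log\Lambda+3t$ throughout the phase. Hence at most $2\log\Lambda+6=O(H)$ small steps occur in a row. With Step 1, the phase has $O(H^{m+1}\sqrt\Lambda)$ steps.\qed

\end{document}
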